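# Polynomial characteristic sets for DFA identification with data-driven promotion

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-merging algorithms have polynomial characteristic sets when they promote states in an order that ignores the data. We ask how much of this order can be handed over to the data. We prove that, if each promotion picks by any criterion one of the first $w$ pending states, then every target with $n$ states has a characteristic set of $O(n^{w+1})$ strings, whatever the merging order. The exponent is optimal for every order on strings. For algorithms that merge before they promote, the order on strings does matter. On languages whose strings have equal length, the exponent is $w+1$ for the alphabetical order and $\lceil w/2\rceil+1$ for the canonical one, and no order does better.

*Keywords:* DFA identification, Grammatical inference, State merging

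## 1. Introduction

A *characteristic set* of a language, for a given inference algorithm, is a sample that makes the algorithm output that language, whichever correct examples are added to it. Regular languages can be identified in polynomial time from characteristic sets of polynomial size [1–3]. The usual algorithms, such as *RPNI* [2] and *Blue-Fringe* [4], keep a set of red states surrounded by blue ones. At each step they either merge a blue state with a red one or promote it to red.

De la Higuera, Oncina and Vidal [5] showed that algorithms guided by the data may need exponential characteristic sets. Blue-Fringe nevertheless has polynomial ones [6]. García, López and Vázquez de Parga [7] explained this by separating the order of the merges from the order of the promotions. They proved that $O(n^2)$ strings suffice, for any merging order, when the state promoted is always the first promotable one in a fixed order.

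That condition excludes rules used in practice. For instance, the FlexFringe tool [8] typically promotes the blue state reached by the most examples, and its basic loop promotes only when no merge is possible. It is therefore natural to ask what lies between the results of [5] and [7]. *If the data may choose among the first $w$ candidates for promotion, how large must the characteristic sets be?* Windows over the first states have long been used to speed up the search for merges [4,9], but we know of no bound on characteristic sets in terms of a window.

We prove that the answer is $\Theta(n^{w+1})$ for fixed $w$. The case $w=1$ of the upper bound is the theorem of [7]. The candidates have to be counted with care: if Blue-Fringe simply promotes the more frequent of its first two promotable states, it needs exponentially many examples. We then consider algorithms that merge first. For the most-frequent rule, a bounded window is necessary as well as sufficient, whatever the merging order. Moreover, the canonical and alphabetical orders, which obey the same bound in [7], now give different exponents.

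Our arguments treat a postponed blue state as a failed transition of the target. They are thus related to the study of replacement paths in graphs, where branching on the failed edges is a standard counting device (see [10,11]). The use of two failures to force one edge between two paths appears in [12].

## 2. Definitions and notation

Let $\Sigma$ be an alphabet of $k\ge2$ letters. We write $\lambda$ for the empty string and $x^R$ for the reversal of $x$. The target language is $L$, its minimal complete DFA is $A=(Q,\Sigma,\delta,q_0,F)$, and $n=|Q|$. A *transition* is identified with a pair $(p,c)$ of a state and a letter. In asymptotic bounds, $k$ and $w$ are fixed.

We fix a set $E$ that contains $\lambda$ and, for every two states of $A$, a string accepted from exactly one of them. It is well known that at most $n$ strings, of length less than $n$, suffice (see [7, Algorithm 3.2]).

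A *sample* of $L$ is a finite set $D$ of strings, labeled positive or negative according to $L$. A sample $C$ is *characteristic* for an algorithm if the output accepts $L$ on every sample $D\supseteq C$. We measure samples by their number of strings. The sets in our upper bounds contain only strings shorter than $2n$.

An *order* always means a total order on $\Sigma^*$ in which each string precedes its proper extensions. These are the effective orders of [7]. Examples are the *alphabetical* order and the *canonical* order (by length, then alphabetically).

A *block language* is a nonempty subset of some $\Sigma^\ell$. Its minimal DFA has a rejecting *sink*, and every other state has a *level*, the common length of the strings that reach it. Each transition goes one level up or to the sink.

## 3. Convergence with data-driven promotion

We first describe the algorithms and define their window. We then prove the upper bound, show that it is optimal, and turn to algorithms that merge first.

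### 3.1. The framework

We use the scheme of [7], described in terms of its red part. The *core* is the partial deterministic automaton formed by the red states and the transitions between them. Given a string $x$, write $x=vx'$, where $v$ is the longest prefix that the core can read. If $v$ leads to $p$, the *position* of $x$ is $(p,x')$. The states of the usual folded prefix tree correspond to the positions of the prefixes of $D$.

Such a position is *blue* if it has the form $(p,c)$ with $c\in\Sigma$. A string *passes through* this blue state if its position is $(p,cx')$ for some $x'$. The *weight* of a blue state is the number of strings of $D$ that pass through it.

To *merge* $(p,c)$ with a red state $r$ is to add to the core the transition $(p,c)$ with target $r$. The two states are *mergeable* if afterwards no positive string of $D$ shares its position with a negative one. The *evidence* of the merge is the decrease in the number of distinct positions of the strings of $D$; this is the score of [4].

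A blue state is *promotable* if it is mergeable with no red state. To *promote* it is to add its transition with a new red state as target. A promotion changes neither which strings share a position nor whether another pair is mergeable.

**Algorithm 3.1** The red-blue scheme.

```
Input: A sample D
Output: An automaton consistent with D
1: Let the core consist of the initial state, with no transitions
2: while there is a blue state do
3:    By any criterion, either merge a mergeable pair
      or promote a promotable state
4: end while
5: Return the core, with the states reached by positive strings as final
```

The core is *correct* if it is isomorphic to a part of $A$, with the initial state corresponding to $q_0$. We then regard red states as states of $A$ and blue states as transitions of $A$.

**Lemma 1.** *Let the core be correct and let $(p,c)$ be blue.*

1. *If $\delta(p,c)$ is red, then $(p,c)$ is mergeable with it. This merge keeps the core correct, and so does every promotion.*
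2. *If $(p,c)$ is merged with a red state $r\neq\delta(p,c)$, the output does not accept $L$.*
3. *Let $v$ and $v'$ lead in the core to $p$ and $r$. If $D$ contains strings $vce$ and $v'e$ with different labels, then $(p,c)$ is not mergeable with $r$.*

**Proof.** Strings with the same position in a correct core reach the same state of $A$, so they have the same label. Hence the merge in (1) is allowed. It follows that the target of a promotable transition is not red, so promotions keep the core correct. After a merge of $(p,c)$ with $r$, the strings $vc$ and $v'$ lead to the same state of every later core. This gives (2) and (3). □

In particular, on a sample that contains a characteristic set, the core is correct throughout the run.

To compare states, we name them by traversing the core in the given order.

**Algorithm 3.2** Traversal with at most $f$ skips.

```
Input: A partial deterministic automaton G, an order, an integer f
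1: Give the initial state the name λ
2: while some pair (p,c), with p named, has not been examined do
3:    Examine the one for which name(p)c is least
4:    if G has the transition (p,c) and its target has no name then
5:       either give the target the name name(p)c        (accept)
6:       or, at most f times in all, do nothing          (skip)
7:    end if
8: end while
```

Since a string precedes its extensions, the pairs are examined in increasing order. At each step of Algorithm 3.1, the red states are named by traversing the current core without skips, and a blue state $(p,c)$ is named $\mathit{name}(p)c$. States are compared by these names. The traversal is breadth-first for the canonical order and depth-first for the alphabetical one.

A blue state is *pending* if it is not mergeable with any red state that precedes it. Every promotable state is pending. A run has *window $w$* if each state it promotes is, at that moment, among the first $w$ pending states. An algorithm has window $w$ if all its runs do. No restriction is placed on the merges.

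### 3.2. A bounded window is sufficient

Let $S_w$ be the set of all names given in all traversals of $A$ with at most $w-1$ skips. Thus $S_1$ is the minimal set of test states of [7]. A name other than $\lambda$ is determined by the sequence of decisions made before it is given. This sequence has $i\le n-2$ acceptances and $j\le w-1$ skips. Therefore
$$|S_w|\le 1+\sum_{i=0}^{n-2}\sum_{j=0}^{w-1}\binom{i+j}{j}=\binom{n+w-1}{w}.$$
For a set of strings $P$, let $C(P)=P(\Sigma\cup\{\lambda\})E$.

**Example 2.** Let $L$ consist of the strings over $\{a,b\}$ of length at least 3, so that $n=4$. Take $E=\{\lambda,a,aa\}$ and the canonical order. Then $S_1=\{\lambda,a,aa,aaa\}$, and $S_2$ consists of the $\binom52=10$ strings of length at most 3 with at most one $b$.

The set $C(S_1)$ does not suffice for window 2. On $C(S_1)\cup\{bb\}$, a run may promote $b$ and then wrongly merge $bb$ with $\lambda$.

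Say that the core is *covered* by $P$ if it is correct and every red state is reached, within the core, by a string of $P$.

**Lemma 3.** *Let $D\supseteq C(P)$ and let the core be covered by $P$. Every transition $(p,c)$ with $p$ red that is missing from the core is blue, and it is mergeable with a red state $r$ if and only if $r=\delta(p,c)$. Hence every merge keeps the core covered, and if no blue state is left the output is $A$.*

**Proof.** Let $v,v'\in P$ lead in the core to $p$ and $r$. Since $vc\in D$, the pair $(p,c)$ is blue. Since $vcE\cup v'E\subseteq D$, the equivalence follows from Lemma 1. If no blue state is left, the core is complete and so is all of $A$. Its final states are right because $P\subseteq D$. □

**Theorem 4.** *For any order, every run with window $w$ on a sample containing $C(S_w)$ outputs $A$. Thus one set of at most*
$$(k+1)\,n\binom{n+w-1}{w}=O(n^{w+1})$$
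*strings is characteristic for all algorithms with window $w$.*

**Proof.** The initial core is covered by $S_w$. By Lemma 3, it is enough to show that, when the core is covered and a state $q$ is promoted, the name of $q$ belongs to $S_w$.

Traverse the core without skips until $q$ is about to be examined. We build alongside it a traversal of $A$ that gives the same names. Let $(p,c)$ be the pair examined.

- If $(p,c)$ is in the core, both traversals do the same.
- If $(p,c)$ is blue and $\delta(p,c)$ already has a name, neither does anything.
- If $(p,c)$ is blue and $\delta(p,c)$ has no name yet, the traversal of $A$ skips.

In the third case, $\delta(p,c)$ either is not red or will receive a later name. By Lemma 3, $(p,c)$ is mergeable with no other red state. It is therefore a pending state that precedes $q$, and there are at most $w-1$ of these.

Finally, both traversals examine $q$. Its target in $A$ is not red, so it has no name, and the traversal of $A$ can accept. Hence the name of $q$ is in $S_w$. □

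On samples containing $C(S_1)$, the algorithms of [7] promote the strings of $S_1$ in increasing order, and every mergeable blue state has an earlier red partner. Their runs have window 1, so Theorem 4 contains Theorem 3 of [7].

### 3.3. The exponent is optimal for every order

In all lower bounds $\Sigma=\{a,b\}$, and the algorithms may break ties in any way. We consider two versions of Blue-Fringe.

- $BF_w$ promotes a heaviest promotable state among the first $w$ pending states.
- $BF^*$ promotes a heaviest state among the first two promotable states.

When it has no such state to promote, each performs a merge of greatest evidence. Note that $BF_w$ has window $w$.

For $h\geq1$ and $y\in\Sigma^h$, put $\hat y=ay^R$, and let $T_h=\{y\hat y: y\in\Sigma^h\}$. The minimal DFA of $T_h$ begins with a complete binary tree of depth $h$. We call its root $z$ and its leaves $s_y$. The other states are the sink and one state for each residual $\{x\}$ with $|x|\le h$. There are $2^{h+2}-1$ states in all.

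**Theorem 5.** *Let $L=\Sigma^mT_h$, which has $m+2^{h+2}-1$ states. For any order, every characteristic set of $L$ has at least $\binom{m}{w-1}\binom{2^h}{2}$ strings for $BF_w$, and at least $2^m\binom{2^h}{2}$ strings for $BF^*$.*

Taking $m=\lfloor n/2\rfloor$ and $n/16<2^h\le n/8$, we see that $BF_w$ needs $\Omega(n^{w+1})$ strings on targets with at most $n$ states. Taking $h=1$, we see that $BF^*$ needs $2^{n-7}$.

**Proof.** For $u\in\Sigma^m$, let $u_i$ be its prefix of length $i$, and let $\bar u_i$ be $u_i$ with its last letter changed. Call $i$ an *inversion* of $u$ if $\bar u_i$ precedes $u_i$. Each subset of $\{1,\dots,m\}$ is the set of inversions of exactly one $u$. For $BF_w$, let $U$ consist of the strings with exactly $w-1$ inversions. For $BF^*$, let $U=\Sigma^m$.

Let $C$ be characteristic. It suffices to prove that, for all $u\in U$ and distinct $x,y\in\Sigma^h$, it contains $ux\hat y$ or $uy\hat x$. Suppose that it contains neither. Let $\ell=m+2h+1$, and let $D_0$ consist of $C$ and all strings of length at most $2\ell+1$ except these two. Choose $N$ with $2^N>|D_0|$, and run the algorithm on
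$$D=D_0\cup Z,\qquad Z=\{ux,uy\}\,a^{\ell+1}b\,\Sigma^N .$$

Until the first merge the core is a tree, and we identify states with their names. As the core is correct, red names have length at most $\ell+1$. Two facts hold during this period.

(a) *A blue prefix $v$ of a string of $L$ is not mergeable with a red state $r$ of a different length.* Indeed, if $ve\in L$, then $ve\in D_0$ and $re$ is a negative string of $D_0$.

(b) *Let $uv$ be blue and $uv'$ red, with $|v|=|v'|\le h$. They are mergeable if and only if $\{v,v'\}=\{x,y\}$.* For each $e\in\Sigma^{h-|v|}$, the string $uve\,\widehat{ve}$ is positive and $uv'e\,\widehat{ve}$ is negative. If the states are mergeable, the latter string is omitted from $D_0$, so $\{ve,v'e\}=\{x,y\}$. This holds for at most one $e$, which forces $|v|=h$. Conversely, merging $ux$ and $uy$ only identifies the positions of $uxe$ and $uye$ for $e\in\Sigma^*$. Their labels differ only for $e\in\{\hat x,\hat y\}$, and then the negative string is not in $D$.

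*The run first promotes $u_1,\dots,u_m$.* Suppose the red states are $u_0,\dots,u_{i-1}$. By (a) and Lemma 1, each $\bar u_j$ with $j<i$ is mergeable with $u_j$ only. It is therefore pending exactly when $j$ is an inversion. The promotable states are $u_i$ and $\bar u_i$, and $u_i$ is heavier because of $Z$. For $BF_w$, at most $w-1$ pending states precede $u_i$. So $u_i$ is promoted.

*The run goes on promoting while a promotable state exists.* For $BF^*$ this is the definition. For $BF_w$, the $w-1$ states $\bar u_j$ at the inversions precede $u$, and by (a) they remain pending. We claim that every other pending state follows all the red states, and so is promotable. This holds just after $u$ becomes red. While it holds, the least of these states is the only promotable state in the window, and promoting it preserves the claim.

Consider the moment when no promotable state is left. By (a) and (b), all proper prefixes of $ux$ and $uy$ are red. The states $ux$ and $uy$ are not both blue, since they would be promotable. They are not both red, since the later one would not have been promotable. Say that $ux$ is red and $uy$ is blue. Their merge has evidence at least $2^N$, so the merge that the algorithm now performs has evidence greater than $|D_0|$.

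This merge keeps the core correct, so it does not involve $uy$, whose target $s_y$ is not red. After it, the core has just one transition outside the tree, and so lacks one of the two loops at the sink. The reading of $uxa^{\ell+1}b$ therefore stops before the end of that string, at $ux$ or beyond. The reading of $uy$ stops at the parent of $uy$, which is a different state. Hence the strings of $Z$ still have pairwise distinct positions, and the evidence is at most $|D|-|Z|\le|D_0|$. This is a contradiction. □

### 3.4. Algorithms that merge first

The previous proof exploits postponed merges. Call an algorithm *eager* if it promotes only when no merge is possible. At such a moment every blue state is pending, so window $w$ simply means a choice among the first $w$ blue states.

Let $LF_w$ (*largest first*) denote any eager algorithm that promotes a heaviest state among the first $w$ blue ones. Its merging order is arbitrary. We say that it *follows the positive data* if it always merges a blue state with a red state that, among the mergeable ones, is visited by the most positive strings when these are read in the core.

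**Theorem 6.** *Let $g=\lfloor (w-1)/2\rfloor$ and let the order be arbitrary, or let $g=w-1$ and let the order be alphabetical. There are block languages with at most $n$ states for which $LF_w$ needs characteristic sets of $\Omega(n^{g+1})$ strings, whatever its merging order. If it follows the positive data, it needs $\Omega(n^{g+2})$ strings.*

**Proof.** For $m\ge2$, let
$$J=\{a^{2i}ba^{2m-2i}:0\le i\le m\},\qquad L=J^gT_h\subseteq\Sigma^\ell .$$
Each factor $J$ contributes states $\alpha_0,\dots,\alpha_{2m}$ and $\beta_1,\dots,\beta_{2m}$. The index counts the letters read in that factor, and $\beta$ means that its $b$ has been read. So $A$ has $g(4m+1)+2^{h+2}-1$ states, and we can take both $m$ and $2^h$ proportional to $n$.

Choose in each factor an index $i$ with $1\le i\le m-1$, and let $u\in J^g$ be the resulting string. There are $(m-1)^g$ choices. We show that a characteristic set $C$ contains at least $2^h$ strings with prefix $u$, and at least $\binom{2^h}2$ if the algorithm follows the positive data.

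Let $X$ contain the states $\alpha_{2i+1}$ and $\beta_{2i}$ of each factor, for the chosen $i$. Each of these $2g$ states has a single incoming transition, labeled $a$. The only string that reaches $z$ while avoiding $X$ is $u$. Define a set $Y$ of transitions as follows.

- In the case of an arbitrary order, $Y$ consists of the transitions that do not enter $X$.
- In the alphabetical case, $Y$ consists of the transitions on the path of $u$ and all transitions of the automaton of $T_h$, including the loops at the sink.

Let $Y'$ be either $Y$, or $Y$ without the transition into one leaf $s_y$. Every path from $q_0$ within $Y'$ can be prolonged within $Y'$, and it is in the sink after $\ell+1$ letters. Choose $N$ with $2^N>|C|+2^h$. Let $Z$ be the set of strings of length $\ell+2+N$ whose paths lie in $Y'$. We run the algorithm on $D=C\cup Z\cup D_1$, where $D_1$ is a set of at most $2^h$ strings specified below.

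*Claim. Let $t$ be a state of the tree of $T_h$, where $t$ is the parent of the removed leaf if $Y'\ne Y$. Every promotion made while $t$ is not red adds a transition of $Y'$.*

Assume this for the earlier promotions. Every red state is then reached in the core by a path in $Y'$ of length at most $\ell+1$. So every transition of $Y'$ that leaves a red state and is missing from the core is blue, with weight at least $2^N$. A blue state outside $Y'$ has weight less than $2^N$. It remains to find a transition of $Y'$ in the window.

Let $q$ be the first missing transition on the path to $t$ through $u$. It lies in $Y'$. We check that at most $w-1$ blue states outside $Y'$ precede it. The removed transition, if any, is not blue, because $t$ is not red. For an arbitrary order, only $2g\le w-1$ transitions lie outside $Y$.

In the alphabetical case, the name of $q$ is a prefix or an extension of $u$. A blue state outside $Y$ is named $vc$, where $v$ is a proper prefix of $u$ and $vc$ is not a prefix of $u$. It precedes $q$ only if $c=a$ and $vb$ is a prefix of $u$. Since $u$ has $w-1$ letters $b$, the claim follows.

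Consequently, from the moment $t$ becomes red until the next promotion, no state of $X$ is red. During that period, $u$ is the only string that leads to $z$ in the core.

*Arbitrary merging order.* Suppose that no string of $C$ has the prefix $uy$, where $y\in\Sigma^h$. Obtain $Y'$ by removing the transition $q$ into $s_y$, and take $D_1=\{uy\}$. The final core reads $uy$, so the parent $t$ of $s_y$ is red at some point. From then until the next promotion, and while $q$ is blue, the only string that passes through $q$ is the negative string $uy$. So $q$ is mergeable with the rejecting state $q_0$. The algorithm is eager, and therefore merges $q$ before any further promotion, although $s_y$ is not red. This contradicts Lemma 1. Hence $C$ contains a string with prefix $uy$ for each $y\in\Sigma^h$.

*Following the positive data.* Take $Y'=Y$ and $D_1=uT_h$. Every leaf eventually becomes red. Let $s_x$ be promoted before $s_y$. We show that $uyb\hat x\in C$, which gives the required $\binom{2^h}{2}$ strings.

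Suppose not. This string has length $\ell+1$, so it is not in $D$ either. Apply the claim with $t=s_y$, and consider the period from the promotion of $s_y$ until the next promotion. At its start, $q=(s_y,b)$ is blue because of $Z$. Merging $q$ with $s_x$ would move only the strings $uybe$, which are negative, and would give each the position of $uxe$. That position holds a positive string only if $uxe\in L$, that is, if $e=\hat x$. So $q$ is mergeable with $s_x$ for as long as it is blue in this period.

The algorithm therefore merges $q$ before the next promotion. The positive string $ux\hat x$ visits $s_x$, and no positive string visits the sink. So $q$ is not merged with the sink, which is its target in $A$. This again contradicts Lemma 1. □

One might let the window grow slowly with the automaton under construction. No rate of growth is slow enough.

**Corollary 7.** *Let the largest-first algorithm use a window $w(\rho)\geq 1$ that is a nondecreasing function of the number $\rho$ of red states. For any order and any merging order, it has polynomial characteristic sets for the regular languages over $\{a,b\}$ if and only if this function is bounded.*

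**Proof.** If the function is bounded, apply Theorem 4. Otherwise, given $w_0$, choose $\rho$ with $w(\rho)\ge w_0$. Repeat the proof of Theorem 6 for window $w_0$ and an arbitrary order, with $a^\rho L$ and $a^\rho u$ in place of $L$ and $u$. A transition outside $Y$ can be blue only when more than $\rho$ states are red, so the claim still holds. Thus $\Omega(n^{\lceil w_0/2\rceil})$ strings are needed, for every $w_0$. □

By Theorem 6, merging first does not lower the exponent $w+1$ for the alphabetical order. We now show that, on block languages, the canonical order attains the bound that holds for all orders. The reason is that an eager algorithm accepts examples along any path of the explored part of $A$, and a small set of paths always contains a usable one.

**Lemma 8.** *Let $L$ be a block language, $t$ a state other than the sink, and $f\ge0$. There is a set $P(t)$ of at most $4(2kn)^{\lfloor f/2\rfloor}$ strings leading to $t$ with the following property. If $B$ is a set of at most $f$ transitions and some path from $q_0$ to $t$ avoids $B$, then so does the path of some string of $P(t)$.*

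**Proof.** Let $p'$ be reachable from $p$, neither being the sink. We fix two paths from $p$ to $p'$ that share only the transitions lying on all such paths. If $p=p'$, both are empty. Otherwise, give those transitions capacity 2 and the others capacity 1. Every cut has capacity at least 2, so an integral flow of value 2 provides the paths. If a single transition can be avoided between $p$ and $p'$, one of the two fixed paths avoids it.

Let $g=\lfloor f/2\rfloor$. Form $P(t)$ by choosing at most $g$ transitions at distinct levels and, when possible, joining $q_0$, these transitions and $t$ by fixed paths in all ways. This gives at most $\sum_{j\le g}(kn)^j2^{j+1}\le4(2kn)^g$ strings.

Let $\pi$ be a path from $q_0$ to $t$ that avoids $B$. Discard from $B$ the loops at the sink, and list the rest as $e_1,e_2,\dots$ by nondecreasing level of their source. Mark the transitions of $\pi$ that lie at the levels of $e_2,e_4,\dots$. There are at most $g$ marks, and removing them cuts $\pi$ into pieces.

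The transitions of a piece occupy an interval of levels that contains no $e_j$ with $j$ even. This interval therefore contains at most one member of $B$. The piece avoids that member, so one of the two fixed paths between its ends avoids it too. That path occupies the same levels, and hence avoids all of $B$. Replacing every piece in this way gives a string of $P(t)$ whose path avoids $B$. □

**Theorem 9.** *For the canonical order, every block language has a set of $O(n^{\lceil w/2\rceil+1})$ strings that is characteristic for all eager algorithms with window $w$.*

**Proof.** Apply Lemma 8 with $f=w-1$, and let $P=\{\lambda\}\cup\bigcup_tP(t)\Sigma$. Then $C(P)$ has $O(n^{\lfloor (w-1)/2\rfloor+2})$ strings, which is the stated bound. By Lemma 3, it suffices to show that promotions keep the core covered by $P$.

Let $(p,c)$ be promoted. Its target is not red, so $p$ is not the sink. Let $B$ be the set of blue states that precede $(p,c)$. As the algorithm is eager, $|B|\le w-1$. Any path to $p$ in the core avoids $B$, so the path of some $v\in P(p)$ avoids $B$.

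Suppose that the core cannot read $v$. The first missing transition on its path is blue by Lemma 3, and it leaves a state of lower level than $p$. Its name is then shorter than that of $(p,c)$, so it belongs to $B$, a contradiction. Hence $vc\in P$ reaches the new red state within the core. □

## 4. Conclusions

Polynomial characteristic sets do not require the promotions to be independent of the data. It is enough that each promotion overtakes a bounded number of pending states. For the largest-first rule, no merging order can make up for a window that grows without bound.

The table gives the number of strings needed over a binary alphabet, in the worst case over the algorithms with window $w$ and the targets with at most $n$ states. In each row, one set serves all the algorithms, and one explicit algorithm attains the lower bound.

| Algorithms | Order | Targets | Strings |
|---|---|---|---|
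| all | any | regular, or block | $\Theta(n^{w+1})$ |
| eager | alphabetical | regular, or block | $\Theta(n^{w+1})$ |
| eager | canonical | block | $\Theta(n^{\lceil w/2\rceil+1})$ |

By Theorem 6, no order improves on the last row. We have not determined the exponent for eager algorithms with the canonical order on arbitrary regular languages. It lies between $\lceil w/2\rceil+1$ and $w+1$.

## References

[1] E.M. Gold, Complexity of automaton identification from given data, Information and Control 37 (1978) 302–320.

[2] J. Oncina, P. García, Inferring regular languages in polynomial updated time, in: Pattern Recognition and Image Analysis, World Scientific, 1992, pp. 49–61.

[3] C. de la Higuera, Characteristic sets for polynomial grammatical inference, Machine Learning 27 (1997) 125–138.

[4] K.J. Lang, B.A. Pearlmutter, R.A. Price, Results of the Abbadingo One DFA learning competition and a new evidence-driven state merging algorithm, in: ICGI-98, LNAI 1433 (1998) 1–12.

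[5] C. de la Higuera, J. Oncina, E. Vidal, Identification of DFA: data-dependent versus data-independent algorithms, in: ICGI-96, LNAI 1147 (1996) 313–325.

[6] P. García, M. Vázquez de Parga, D. López, J. Ruiz, Learning automata teams, in: ICGI-10, LNAI 6339 (2010) 52–65.

[7] P. García, D. López, M. Vázquez de Parga, Polynomial characteristic sets for DFA identification, Theoretical Computer Science 448 (2012) 41–46.

[8] S. Verwer, C. Hammerschmidt, FlexFringe: modeling software behavior by learning probabilistic automata, Logical Methods in Computer Science 21 (3) (2025), article 31.

[9] O. Cicchello, S.C. Kremer, Beyond EDSM, in: ICGI-02, LNAI 2484 (2002).

[10] Karthik C. S., M. Parter, Deterministic replacement path covering, arXiv:2008.05421, 2020.

[11] D. Bilò, K. Choudhary, S. Cohen, M. Schirneck, Near-optimal replacement path coverings, arXiv:2608.07124, 2026.

[12] G. Bodwin, F. Grandoni, M. Parter, V. Vassilevska Williams, Preserving distances in very faulty graphs, arXiv:1703.10293, 2017.
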